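# A Short Proof of Optimal Behavior Policy Design for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of evaluating a policy by simulation depends on which policy collects the data. Liu, Chen, Ma, and Zhang found a behavior policy that minimizes the variance of per-decision importance sampling in a finite-horizon Markov decision process. Their proof establishes unbiasedness by one induction, derives a variance recursion, solves a static sampling problem, and combines these results in a second induction. We prove the theorem by one induction whose step is a three-line calculation. The idea is to show more: the same policy minimizes the mean squared distance from the estimator to every constant. This statement passes directly from one time step to the previous one, so neither the mean nor the variance of a competing policy has to be computed. The proof allows general state spaces, unbounded rewards of either sign, and the full search space of the original theorem. It also applies to history-dependent behavior policies.

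## 1. Introduction

Sequential decision rules in operations research and reinforcement learning are often assessed by averaging sampled returns. The samples need not come from the *target policy* under evaluation. One may run a different *behavior policy* and correct the rewards by importance sampling. A good choice lowers the variance, and with it the number of trajectories required.

Liu and Zhang (2024) determined the best choice for the per-decision importance sampling (PDIS) estimator. We follow the extended version of that work by Liu, Chen, Ma, and Zhang (arXiv:2301.13734), abbreviated LCMZ. Their Optimal Behavior Policy theorem says that an explicit policy $\mu^*$ minimizes the variance, from every time and state, over a class $\Lambda^*$ containing all policies that cover the target.

A bound on the variance alone is an awkward induction hypothesis. The variance of a mixture depends on the means of its components as well as their variances, so the means must be found first and then separated out at each step. We work instead with
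$$
\mathbb E\big[(c+wX)^2\big],\qquad c,w\in\mathbb R,
$$
where $X$ is the estimator. This quantity is an ordinary expectation, and one step of PDIS only changes $c$ and $w$. Taking $w=1$ and minimizing over $c$ recovers the variance. Our contributions are as follows.

1. **A single-induction proof.** We prove the theorem of LCMZ with no preliminary lemma on unbiasedness, no variance recursion, and no separate treatment of the last decision (Theorem 1).
2. **A larger comparison class.** The same proof shows that history-dependent behavior policies cannot improve on $\mu^*$ (Remark 1).
3. **The accompanying guarantees.** Reusing the calculation, we recover the one-step optimality theorem of LCMZ and both of their exact variance-reduction formulas (Theorem 2).

The policies and their variance guarantees are due to LCMZ. What we offer is a shorter argument.

**Roadmap.** Section 2 reviews earlier proofs and the ideas we borrow. Section 3 fixes notation, and Section 4 records two elementary facts. Section 5 contains the proofs, and Section 6 concludes.

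## 2. Related Work

**Behavior Policy Design.** The optimal sampling distribution for a single draw goes back to Kahn and Marshall (1953); see Owen (2013) for a textbook account. For sequential problems, Hanna et al. (2017) search for a behavior policy by gradient descent, and Mukherjee et al. (2022) derive recursive sampling proportions on trees.

The closest work is LCMZ. Liu, Chen, and Zhang (2025) extend its theorem to estimators with a baseline, again proving unbiasedness before the optimality induction. Chen, Liu, and Zhang (2025) add safety constraints, using the unbiasedness lemma and a variance recursion to reduce each step to a bandit problem. Goodall et al. (2025) adapt the one-step policy to discounted returns. We know of no earlier proof of global optimality that dispenses with these preliminary steps.

We keep two features of the LCMZ proof: backward induction, and the classical bound of a second moment by a squared mean. The savings, listed in Table 1, come from changing the induction hypothesis.

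| | LCMZ | This paper |
|---|---|---|
| Inductions over the horizon | two | one |
| Unbiasedness of competing policies | proved first | not used |
| Variance recursion for competing policies | lemma using total variance twice | not used |
| Base case | static problem, solved by support reduction and Cauchy–Schwarz | $c^2=c^2$ |

*Table 1. Ingredients in the two proofs of global optimality.*

**Variance Criteria in Markov Decision Processes.** Our induction hypothesis draws on known devices from risk-sensitive control. Li and Ng (2000) embed a mean-variance problem in a family of problems with quadratic objectives. Xia (2016) and Xia and Yu (2025) write variance as a minimum over a "pseudo mean." Mannor and Tsitsiklis (2011) add the accumulated reward to the state. Bäuerle and Rieder (2014) add the accumulated cost and discount factor, which correspond to our $c$ and $w$. In those problems the optimal policy generally depends on the added variables. Here a single policy is optimal for all their values.

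## 3. Background

Consider a Markov decision process with a measurable state space $\mathcal S$, a finite action space $\mathcal A$, a reward function $r:\mathcal S\times\mathcal A\to\mathbb R$, a transition kernel $p$, and a horizon $T$. Under a policy $\mu=(\mu_0,\dots,\mu_{T-1})$,
$$
A_t\sim\mu_t(\cdot\mid S_t),\qquad R_{t+1}=r(S_t,A_t),\qquad S_{t+1}\sim p(\cdot\mid S_t,A_t).
$$
All functions and policies are measurable. We write $\mathbb E_\mu$ and $\mathbb V_\mu$ for expectation and variance under $\mu$. Conditioning on "$s,a$" means conditioning on $S_t=s$ and $A_t=a$.

Fix a target policy $\pi$ whose return $\sum_{k>t}R_k$ is integrable from every time $t$ and state-action pair. Its value functions satisfy $v_T=0$ and
$$
q_t(s,a)=r(s,a)+\mathbb E[v_{t+1}(S_{t+1})\mid s,a],\qquad v_t(s)=\sum_a\pi_t(a\mid s)\,q_t(s,a).
$$
Let $\omega_t(s,a)\doteq\mathbb V(v_{t+1}(S_{t+1})\mid s,a)$.

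For a trajectory generated by $\mu$, put $\rho_t\doteq\pi_t(A_t\mid S_t)/\mu_t(A_t\mid S_t)$. The denominator is almost surely positive. The PDIS estimator from time $t$ (Precup et al. 2000) is given by
$$
X_T\doteq0,\qquad X_t\doteq\rho_t\,(R_{t+1}+X_{t+1}).
$$
The quantity to be minimized is
$$
V_t^\mu(s)\doteq\mathbb V_\mu(X_t\mid S_t=s),
$$
taken to be $+\infty$ when the second moment is infinite.

## 4. Variance Reduction in Statistics

We use two standard facts. First, a square-integrable random variable $X$ satisfies
$$
\mathbb E[(c+wX)^2]=(c+w\,\mathbb EX)^2+w^2\,\mathbb V(X). \tag{1}
$$
Thus the function $c\mapsto\mathbb E[(c+X)^2]$ determines the mean of $X$, and its minimum is $\mathbb V(X)$. The statement about the minimum also holds when $\mathbb E[X^2]=\infty$, since the function is then infinite everywhere.

Second, let $\pi$ and $\mu$ be distributions on $\mathcal A$, and let $\rho=\pi/\mu$ on the support of $\mu$. Say that $\mu$ *covers* a function $f:\mathcal A\to\mathbb R$ if $\mu(a)=0$ implies $\pi(a)f(a)=0$. In that case
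$$
\mathbb E_\mu[\rho f]=\sum_{a:\,\mu(a)>0}\pi(a)f(a)=\mathbb E_\pi[f],
\qquad\text{and so}\qquad
\mathbb E_\mu[\rho^2f^2]\ge(\mathbb E_\pi[f])^2. \tag{2}
$$
Equality holds if $\rho f$ is constant on the support of $\mu$.

## 5. Variance Reduction in Reinforcement Learning

### 5.1. Globally Optimal Behavior Policy

We recall the construction of LCMZ. Write $V_t^*$ for $V_t^{\mu^*}$, which depends only on $\mu_t^*,\dots,\mu_{T-1}^*$. Starting from $V_T^*=0$, define for $t=T-1,\dots,0$
$$
u_t(s,a)\doteq q_t(s,a)^2+\omega_t(s,a)+\mathbb E[V_{t+1}^*(S_{t+1})\mid s,a],
\qquad
z_t(s)\doteq\sum_a\pi_t(a\mid s)\sqrt{u_t(s,a)}, \tag{3}
$$
and define $\mu_t^*$ by
$$
z_t(s)\,\mu_t^*(a\mid s)=\pi_t(a\mid s)\sqrt{u_t(s,a)}. \tag{4}
$$
When $z_t(s)=0$, the distribution $\mu_t^*(\cdot\mid s)$ is taken to be uniform, and (4) still holds. As in LCMZ, the construction presupposes that $u_t$ is finite. We assume nothing further.

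The search space is
$$
\Lambda^*\doteq\{\mu:\ \mu_t(a\mid s)=0\implies\pi_t(a\mid s)\,u_t(s,a)=0\ \text{ for all }t,s,a\}.
$$
It contains $\pi$ and, by (4), it contains $\mu^*$. Each of its members covers $\sqrt{u_t}$ at every time and state. Since $q_t^2\le u_t$, each also covers $q_t$.

**Theorem 1 (Optimal Behavior Policy).** *For all $\mu\in\Lambda^*$, $0\le t\le T$, $s\in\mathcal S$, and $c,w\in\mathbb R$,*
$$
\mathbb E_\mu\big[(c+wX_t)^2\mid S_t=s\big]\ \ge\ (c+wv_t(s))^2+w^2V_t^*(s), \tag{5}
$$
*with equality for $\mu=\mu^*$. In particular, $\mu^*$ gives an unbiased estimate of $v_t(s)$, and*
$$
V_t^{\mu^*}(s)=\min_{\mu\in\Lambda^*}V_t^\mu(s).
$$

*Proof.* At $t=T$, both sides of (5) equal $c^2$. Assume (5) and its equality case at time $t+1$. Once $A_t$ and $S_{t+1}$ are given, along with $S_t=s$, the expression
$$
c+wX_t=(c+w\rho_tR_{t+1})+(w\rho_t)X_{t+1}
$$
is an affine function of $X_{t+1}$ with fixed coefficients, so the hypothesis applies to it. With expectations conditional on $S_t=s$, and $q_t,u_t$ evaluated at $(s,A_t)$, we obtain
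$$
\begin{aligned}
\mathbb E_\mu[(c+wX_t)^2]
&\ge\mathbb E_\mu\Big[\big(c+w\rho_t(R_{t+1}+v_{t+1}(S_{t+1}))\big)^2+w^2\rho_t^2V_{t+1}^*(S_{t+1})\Big]
&&\text{(Hypothesis)}\\
&=\mathbb E_\mu\big[c^2+2cw\,\rho_tq_t+w^2\rho_t^2u_t\big]
&&\text{(By (1) and (3))}\\
&\ge c^2+2cw\,v_t(s)+w^2z_t(s)^2.
&&\text{(By (2) for $q_t$ and $\sqrt{u_t}$)}
\end{aligned} \tag{6}
$$
The second line averages over $S_{t+1}$: given $A_t$, the variable $R_{t+1}+v_{t+1}(S_{t+1})$ has mean $q_t$ and variance $\omega_t$.

For $\mu=\mu^*$, the first inequality is an equality by the hypothesis. So is the last, because $\rho_t\sqrt{u_t}=z_t(s)$ almost surely by (4). Comparing with (1) shows that under $\mu^*$ the estimator $X_t$ has mean $v_t(s)$ and variance
$$
V_t^*(s)=z_t(s)^2-v_t(s)^2. \tag{7}
$$
The last line of (6) is therefore the right side of (5), which completes the induction. Setting $w=1$ in (5) and minimizing both sides over $c$ gives $V_t^\mu(s)\ge V_t^*(s)$. $\square$

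The integrands in (6) are nonnegative, so the conditioning is valid even when a competing policy has infinite variance. A random initial state is handled in the same way. Averaging (5) over $S_0$ gives $\mathbb E_\mu[(c+X_0)^2]\ge\mathbb E_{\mu^*}[(c+X_0)^2]$ for every $c$, and hence $\mathbb V_\mu(X_0)\ge\mathbb V_{\mu^*}(X_0)$.

**Remark 1 (History-Dependent Policies).** Let $\mu_t$ depend on the history $H_t=(S_0,A_0,\dots,S_t)$, and impose the condition defining $\Lambda^*$ at every history. Replace the conditioning on $S_t=s$ in (5) and (6) by conditioning on a history ending in $s$. The proof is otherwise unchanged, so $\mu^*$ is optimal in this larger class too.

**Remark 2 (Role of the Search Space).** One cannot replace $\Lambda^*$ by the class of all unbiased policies. Take $T=2$, and let $\pi_0$ be uniform on two actions. The first pays $1$ and is followed by reward $0$. The second pays $0$ and leads with equal probability to states with rewards $+1$ and $-1$. Both actions have $u_0=1$, and $v_0=1/2$, so $V_0^*=3/4$. Always taking the first action and then following $\pi$ gives $X_0=1/2$ surely. This policy is unbiased with zero variance, but it lies outside $\Lambda^*$.

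### 5.2. One-Step Optimal Behavior Policy

The proof of global optimality is complete. LCMZ also study a policy $\hat\mu$ that is easier to learn from data, and we now obtain its guarantees from the same calculation. For any policy $\mu$, put
$$
u_t^\mu(s,a)\doteq q_t(s,a)^2+\omega_t(s,a)+\mathbb E[V_{t+1}^\mu(S_{t+1})\mid s,a].
$$
Let $\hat q_t\doteq u_t^\pi$, which must be finite for $\hat\mu$ to be defined. Define $\hat z_t$, $\hat\mu$, and $\hat\Lambda$ as we defined $z_t$, $\mu^*$, and $\Lambda^*$, with $\hat q_t$ in place of $u_t$. As before, $\hat\Lambda$ contains $\pi$ and $\hat\mu$, and its members cover $\sqrt{\hat q_t}$ and $q_t$. In this subsection, expectations and variances at time $t$ are conditional on $S_t=s$.

The variance recursion of LCMZ, which Theorem 1 did not need, is a by-product of (6).

**Lemma 1 (Variance Identity).** *Suppose that, for all $t\le k<T$, the rule $\mu_k$ covers $q_k$ at every state and $u_k^\mu$ is finite. Then, for every $s$,*
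$$
\mathbb E_\mu[X_t]=v_t(s),\qquad V_t^\mu(s)=\mathbb E_\mu[\rho_t^2u_t^\mu]-v_t(s)^2<\infty.
$$

*Proof.* By backward induction from $X_T=0$, the variable $X_{t+1}$ has mean $v_{t+1}(S_{t+1})$ and finite variance given $S_{t+1}$. By (1), the first two lines of (6) then hold as equalities with $V_{t+1}^\mu$ and $u_t^\mu$ in place of $V_{t+1}^*$ and $u_t$. Together with (2), this gives
$$
\mathbb E_\mu[(c+X_t)^2]=c^2+2c\,v_t(s)+\mathbb E_\mu[\rho_t^2u_t^\mu]
$$
for all $c$. Both claims follow from (1). $\square$

**Theorem 2 (One-Step Optimality and Variance Reduction; LCMZ).** *For all $t<T$ and $s\in\mathcal S$, the following hold.*

*(i) Among policies in $\hat\Lambda$ that follow $\pi$ after time $t$, the choice $\mu_t=\hat\mu_t$ minimizes $V_t^\mu(s)$.*

*(ii) The policy $\hat\mu$ satisfies*
$$
V_t^\pi(s)-V_t^{\hat\mu}(s)=\mathbb V_\pi\big(\sqrt{\hat q_t}\big)+\hat\delta_t(s),
\qquad
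\hat\delta_t(s)\doteq\mathbb E_{\hat\mu}\big[\rho_t^2\,(V_{t+1}^\pi-V_{t+1}^{\hat\mu})(S_{t+1})\big]\ge0.
$$

*(iii) The policy $\mu^*$ satisfies*
$$
V_t^\pi(s)-V_t^*(s)=\mathbb V_\pi\big(\sqrt{u_t}\big)+\delta_t^*(s),
\qquad
\delta_t^*(s)\doteq\mathbb E_\pi\big[(V_{t+1}^\pi-V_{t+1}^*)(S_{t+1})\big]\ge0.
$$

*Proof.* (i) Such a policy has $u_k^\mu=\hat q_k$ for $k\ge t$. By Lemma 1 and (2),
$$
V_t^\mu(s)=\mathbb E_\mu[\rho_t^2\hat q_t]-v_t(s)^2\ge\hat z_t(s)^2-v_t(s)^2,
$$
with equality for $\mu_t=\hat\mu_t$. The case $\mu=\pi$ also gives
$$
V_t^\pi(s)=\mathbb E_\pi[\hat q_t]-v_t(s)^2. \tag{8}
$$

(ii) Suppose $V_k^{\hat\mu}\le V_k^\pi$ for all $k>t$, as is true when $t=T-1$. Then $\hat\delta_t\ge0$, and $u_k^{\hat\mu}\le\hat q_k<\infty$ for $k\ge t$. By Lemma 1,
$$
V_t^{\hat\mu}(s)=\mathbb E_{\hat\mu}[\rho_t^2\hat q_t]-\hat\delta_t(s)-v_t(s)^2=\hat z_t(s)^2-\hat\delta_t(s)-v_t(s)^2.
$$
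Subtracting this from (8) proves the identity. It also gives $V_t^{\hat\mu}\le V_t^\pi$, which continues the induction.

(iii) Subtract (7) from (8), and use $\mathbb E_\pi[\hat q_t]=\mathbb E_\pi[u_t]+\delta_t^*(s)$. Since $\pi\in\Lambda^*$, Theorem 1 gives $\delta_t^*\ge0$. $\square$

## 6. Conclusion

The behavior policy of LCMZ minimizes the expected square of every affine function of the PDIS estimator. Because the estimator is built by affine updates, this statement can be proved by one backward induction. That induction yields the unbiasedness of the optimal policy, the value of its variance, and its optimality together. It would be interesting to see whether the same hypothesis shortens the analysis of behavior policy design under additional constraints.
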